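\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\xb}{\bar{x}}

\begin{document}

\title{Successive Convex Approximation with Nonconvex Regularization
Attains the Optimal First-Order Threshold for Every Sparse Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for least squares with a nonconvex sparsity penalty are usually
guaranteed to reach a stationary point. This does not say how many measurements
they need, or whether they need fewer than $\ell_1$ minimization. We determine
that number for Gaussian measurements and for each $k$-sparse signal in $\R^p$
separately, up to a factor $1\pm\varepsilon$ when $p/k$ is large. If the nonzero
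magnitudes are $a_1\ge\dots\ge a_k$, it is
\[
n^\star=\max_{1\le j\le k}\Bigl\{j-1+2\log(p/k)\sum_{i\ge j}a_i^2/a_j^2\Bigr\}.
\]
With $(1+\varepsilon)n^\star$ measurements, parallel soft-thresholding with exact
line search, applied to a shrinking minimax concave penalty, converges linearly
to the signal. It needs no model for the magnitudes and amplifies noise by a
constant. With $(1-\varepsilon)n^\star$ measurements, stable recovery of signals
of this shape requires $\Omega(n)$ products with the $n\times p$ measurement
matrix, whatever computation is done between them. The value $n^\star$ equals the
$\ell_1$ threshold $2k\log(p/k)$ for flat signals, is about $0.214$ times that
for Gaussian amplitudes, and approaches $k$ for rapidly decaying signals.
\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Line Search, Nonconvex Regularization, Oracle Complexity,
Phase Transition, Successive Convex Approximation
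\end{IEEEkeywords}

\section{Introduction}

A $k$-sparse vector $\xo\in\R^p$ is commonly estimated from $n$ measurements
$y=A\xo+w$ by solving
\begin{equation}
\underset{x}{\textrm{minimize}}\quad
h(x)\triangleq\underbrace{\tfrac12\|Ax-y\|^2}_{f(x)}+g^+(x)-g^-(x),
\label{eq:problem}
\end{equation}
where $g^+$ and $g^-$ are convex. For the $\ell_1$-norm and a Gaussian $A$, the
number of measurements needed is known precisely. It is $(2+o(1))k\log(p/k)$ as
$k$ and $p/k$ grow, whatever the nonzero values of $\xo$ are \cite{DT,ALMT}.

Nonconvex penalties were introduced to remove the bias of the $\ell_1$-norm
\cite{FanLi,MCP}, and in experiments they often succeed with fewer measurements
\cite{CWB}. Problem \eqref{eq:problem} can then be treated by
majorization-minimization \cite{Gasso}. It can also be treated by the
single-layer successive convex approximation (SCA) framework of Yang, Pesavento,
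Chatzinotas and Ottersten \cite{YPCO}, whose algorithm STELA updates all
coordinates in parallel and has a closed-form stepsize. Their theorem states that
limit points are stationary. It leaves open how close these points are to $\xo$.

Under restricted strong convexity, stationary points and warm-started paths are
known to be accurate \cite{WLZ,LW}. These results ask for a sufficiently large
multiple of $k\log p$ measurements, so they show no saving over $\ell_1$.
Two-step reweighting provably gives a saving for certain amplitude distributions
\cite{KXAH}. Sharp thresholds for nonconvex penalties have mainly been studied
through approximate message passing (AMP) and the replica method, with $k$
proportional to $p$ \cite{DJM,Zheng,SO}. That work finds a small gain for the
least favorable signal and a larger one for other signals.

The role of the amplitudes is familiar from successive decoding. The ratio of one
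coefficient's energy to that of all smaller ones governs sequential matching
pursuit with a known ranking \cite{FRG}, and also power allocation in sparse
superposition codes \cite{JB}. A truncated second moment of the same kind governs
Bayesian AMP at sublinear sparsity, for independent amplitudes with a known law
\cite{Takeuchi}. These are the closest precedents for our formula.

As for converses, Bayesian AMP is optimal among first-order methods that have
Lipschitz updates and run for a constant number of iterations, in the
proportional regime \cite{CMW,MW}. For binary signals, a barrier near
$2k\log(p/k)$ is suggested by the geometry of the likelihood \cite{GZ} and by
low-degree bounds for detection \cite{FP}. For spiked matrix models there are
lower bounds against adaptive matrix-vector products \cite{SER} and against
polynomials of sublinear degree \cite{FJSW}.

We prove matching upper and lower bounds for every amplitude profile. To our
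knowledge, neither a sharp threshold of this generality nor a descent method that
attains it was known. The algorithm is STELA with a decreasing regularization
level, and it has the following properties:
\begin{itemize}
\item \emph{convergence to the signal,} from the zero vector and at a linear
rate, once $n\ge(1+\varepsilon)n^\star$;
\item \emph{low complexity,} with a bounded number of matrix-vector products for
each halving of the error bound;
\item \emph{stability,} with error at most a constant times the norm of an
arbitrary noise vector;
\item \emph{optimality,} because for $n\le(1-\varepsilon)n^\star$ no method with
$o(n)$ matrix-vector products is stable on signals of the same shape, even if it
is told that shape.
\end{itemize}

Sec.~\ref{sec:model} defines the threshold and evaluates it in examples.
Sec.~\ref{sec:alg} presents the algorithm and its guarantee, and
Sec.~\ref{sec:lower} the converse. Sec.~\ref{sec:end} records the limits of both
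results. The proofs are in the appendices.

\emph{Notation:} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and
logarithms are natural. For an index set $I$, $v_I$ and $A_I$ are the
corresponding entries and columns, and $A_I^\dagger$ is the pseudoinverse. We
write $\circ$ for the element-wise product, $[x]_{-\lambda}^{\lambda}$ for
element-wise clipping, and $\mathcal S_\mu(x)=x-[x]_{-\mu}^{\mu}$ for
soft-thresholding.

\section{Problem Formulation}\label{sec:model}

Let $A\in\R^{n\times p}$ have independent $\mathcal N(0,1/n)$ entries. The signal
$\xo$ is fixed independently of $A$, and its support $S$ has size $k\ge1$. Put
\[
L\triangleq\log(p/k),\qquad K\triangleq n/L .
\]
For a level $u>0$, define
\begin{equation}
N(u)\triangleq\#\{j:|\xo_j|>u\},\qquad
R(u)\triangleq\sum_{j:\,|\xo_j|\le u}(\xo_j)^2,\qquad
\Psi(u)\triangleq N(u)+\frac{2LR(u)}{u^2}.
\label{eq:psi}
\end{equation}
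The threshold is $n^\star\triangleq\sup_{u>0}\Psi(u)$. For $L\ge1$ this agrees
with the formula in the abstract, and $\max\{k,2L\}\le n^\star\le2kL$. We assume
throughout that $n\ge\max\{k,L\}$. This loses nothing for the threshold, because
fewer than $k$ measurements do not determine $\xo$ even when $S$ is known.

To interpret \eqref{eq:psi}, suppose that the $N(u)$ large coefficients have been
located. Fitting them uses up $N(u)$ measurements. The other coefficients then
act as noise of variance $R(u)/(n-N(u))$ on each coordinate. A coefficient of
size $u$ stands out among the $p$ candidates if it exceeds $\sqrt{2L}$ standard
deviations, and this is the condition $n>\Psi(u)$.

\subsection{Example: Random Amplitudes}

Let the nonzero entries be independent copies of a variable $\chi\neq0$. As $k$
and $p/k$ grow, the Glivenko--Cantelli theorem gives
\[
\frac{n^\star}{2k\log(p/k)}\longrightarrow
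\sup_{u>0}\frac{\mathbb E[\chi^2\,\mathbf 1\{|\chi|\le u\}]}{u^2}.
\]
The limit is $1$ if $|\chi|$ is constant and is smaller otherwise. It is $1/3$
for the uniform law on $[-1,1]$ and about $0.214$ for a centered Gaussian.

\subsection{Example: Decaying Amplitudes}

If $a_j=1/j$, then $n^\star\sim\frac12k\log(p/k)$, a quarter of what $\ell_1$
needs. If $a_j=D^{-j/k}$ with $D>1$, summing a geometric series gives
\[
n^\star\le k+2L+kL/\log D .
\]
For $k\gg L$, a dynamic range $D=(p/k)^{1/\varepsilon}$ therefore brings the
threshold down to about $(1+\varepsilon)k$.

\section{The Proposed Successive Convex Approximation Algorithm}\label{sec:alg}

We use the minimax concave penalty \cite{MCP} with level $\lambda>0$ and
concavity $\kappa>0$. It is $\kappa\sum_j\phi_\lambda(x_j)$, where
$\phi_\lambda(t)=\lambda|t|-t^2/2$ for $|t|\le\lambda$ and
$\phi_\lambda(t)=\lambda^2/2$ otherwise. It has the form \eqref{eq:problem} with
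$g^+(x)=\kappa\lambda\|x\|_1$ and with $g^-$ a Huber function, whose gradient is
\[
\xi(x)\triangleq\nabla g^-(x)=\kappa[x]_{-\lambda}^{\lambda}.
\]

The inner iteration is that of \cite{YPCO}. At the current point $x$, linearize
$g^-$ and replace $f$ by a separable quadratic with curvatures $d_j\in[1/2,2]$.
The minimizer of this convex approximation is
\begin{equation}
\B x=d^{-1}\circ\mathcal S_{\kappa\lambda}\bigl(d\circ x+\xi(x)-\nabla f(x)\bigr).
\label{eq:B}
\end{equation}
One may take $d_j=1$. The best-response choice of \cite{YPCO} takes $d_j$ to be
the squared norm of column $j$. These norms all lie in $[1/2,2]$ with high
probability when $n\gg\log p$. Define
\begin{equation}
\Delta\triangleq\B x-x,\qquad
E\triangleq-(\nabla f(x)-\xi(x))^T\Delta-g^+(\B x)+g^+(x).
\label{eq:E}
\end{equation}
Convexity of $g^+$ and $g^-$ gives
$h(x+t\Delta)\le h(x)-tE+\frac{t^2}{2}\|A\Delta\|^2$ for $t\in[0,1]$. When $E>0$,
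this bound is minimized by the stepsize $\gamma=\min\{1,E/\|A\Delta\|^2\}$, and
\begin{equation}
h(x+t\Delta)\le h(x)-tE/2\qquad\text{for all }t\in[0,\gamma].
\label{eq:descent}
\end{equation}
Algorithm~\ref{alg} repeats this step and lowers $\lambda$ along the grid
$\Lambda\triangleq\{(1-\beta)^i:i\in\mathbb Z\}$.

\begin{algorithm}[t]
\textbf{Data:} parameters $\eta,\beta,\vartheta\in(0,1)$, the point $x=0$, and a
level $\lambda=\lambda_0\in\Lambda$ with $\lambda_0\ge2\|\xo\|_\infty$.

\textbf{S1:} Set $\kappa=(1-\eta)\bigl(1-\#\{j:|x_j|>\lambda\}/n\bigr)$.

\textbf{S2:} Obtain $\Delta$ and $E$ from \eqref{eq:B} and \eqref{eq:E}.

\textbf{S3:} If $E>\vartheta\lambda^2K$, set $x\leftarrow x+\gamma\Delta$ and
return to \textbf{S2}.

\textbf{S4:} Record $x(\lambda)=x$, set $\lambda\leftarrow(1-\beta)\lambda$ and
return to \textbf{S1}.
\caption{Soft-thresholding with exact line search and continuation}\label{alg}
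\end{algorithm}

\begin{thm}[Convergence to the signal]\label{thm:upper}
For every $\varepsilon\in(0,1/2]$ there are positive $\eta,\beta,\vartheta,c,C$,
depending only on $\varepsilon$, such that the following holds for $p\ge Ck$ with
probability at least $1-e^{-cn}$. Let $w\in\R^n$ be arbitrary, and let
$\lambda\le\lambda_0$ be any level in $\Lambda$ with
\begin{equation}
n\ge(1+\varepsilon)\sup_{u\ge\lambda}\Psi(u)
\label{eq:feasible}
\end{equation}
and $\|w\|\le c\lambda\sqrt K$. Then Algorithm~\ref{alg} reaches level $\lambda$,
completes it within $C$ iterations, and satisfies
\[
\|x(\lambda)-\xo\|\le C\lambda\sqrt K .
\]
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:upper}.
\end{IEEEproof}

\textbf{On exact and stable recovery.} If $n\ge(1+\varepsilon)n^\star$, then
\eqref{eq:feasible} holds at every level. Without noise, $x(\lambda)$ converges
linearly to $\xo$. If $\|w\|\le\bar w\le c\lambda_0\sqrt K$, stop at the last
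level with $c\lambda\sqrt K\ge\bar w$. The error is then $O(\bar w)$, after
$O(1+\log(\lambda_0\sqrt K/\bar w))$ iterations. Each iteration uses at most two
matrix-vector products.

\textbf{On what the algorithm has to know.} The amplitudes do not enter. Any
$\lambda_0\ge4(\|y\|+\bar w)$ in $\Lambda$ is a valid start, except with
exponentially small probability. The sparsity enters only through the tolerance
in \textbf{S3}, and a smaller tolerance gives the same accuracy.

\textbf{On the connection to earlier path-following results.} Warm starts and
restricted strong convexity are also the tools of \cite{WLZ,LW}. A sharp constant
requires the penalty to be almost as concave as the loss is convex after the
large coefficients have been fitted. That curvature is $1-N(\lambda)/n$, a factor
familiar from AMP \cite{BM}, and \textbf{S1} tracks it. Since \eqref{eq:descent}
holds along the whole segment, the iterates cannot cross the barrier of $h$ that
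surrounds the good solution.

\section{A Matching Lower Bound for First-Order Methods}\label{sec:lower}

A \emph{method with $T$ products} sees $y$, requests at most $T$ vectors of the
form $Av$ or $A^Tv$, and outputs an estimate $\hat x$. Each request and the
output may be an arbitrary measurable, randomized function of everything seen so
far. The class contains Algorithm~\ref{alg} with $d_j=1$, proximal gradient
methods with any penalty, AMP with any denoiser, and greedy methods. Reading one
column of $A$ costs one product, and $n$ products reveal all of $A$.

The converse must allow for uncertainty about the signal, since a method could
otherwise output $\xo$ itself. We randomize it while keeping its shape. Let $X$
be obtained by multiplying the entries of $\xo$ by independent uniform variables
on $[1,1+\varepsilon/20]$ and then permuting the coordinates uniformly at random.
The function \eqref{eq:psi} of every realization of $X$ is at most
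$(1+\varepsilon/20)^2\Psi$. Hence Theorem~\ref{thm:upper} applies to $X$ with
essentially the same number of measurements.

\begin{thm}[Failure below the threshold]\label{thm:lower}
For every $\varepsilon\in(0,1/2]$ there are $c,C>0$, depending only on
$\varepsilon$, with the following property. Let $p\ge Ck$, and suppose that
$n\le(1-\varepsilon)\Psi(u)$ for some $u>0$. Let $\sigma\in(0,1]$ and $y=AX+w$,
where $w\sim\mathcal N(0,\sigma^2R(u)I/n)$ and $A,X,w$ are independent. Then
every method with $T\le cn/\log(2/\sigma)$ products satisfies
\[
\mathbb P\bigl(\|\hat x-X\|^2\le(1-\varepsilon)R(u)\bigr)\le e^{-cn}.
\]
The method may depend on $\xo$, $u$ and $\sigma$.
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:lower}.
\end{IEEEproof}

\textbf{On the phase transition.} The noise has norm about $\sigma\sqrt{R(u)}$.
If $T=o(n)$, we may let $\sigma\to0$, so the noise amplification is unbounded.
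Together, the two theorems identify $n^\star$ as the threshold of stable recovery
by methods with $o(n)$ products. For flat signals this means that no penalty and
no such method improves on the constant $2$ of $\ell_1$ minimization.

\textbf{On the error below the threshold.} Let $2\max\{k,L\}\le n<n^\star$, and
let $u$ be the largest solution of $\Psi(u)=n$. Then $R(u)\ge u^2K/4$. With
$\lceil(1+\varepsilon)n\rceil$ measurements and small noise, Algorithm~\ref{alg}
therefore reaches squared error $O(R(u))$. With $\lfloor(1-\varepsilon)n\rfloor$
measurements, Theorem~\ref{thm:lower} rules out squared error
$(1-\varepsilon)R(u)$. The continuation is thus guaranteed down to the level at
which all first-order methods stall.

\section{Concluding Remarks}\label{sec:end}

One explicit function of the amplitudes determines how many measurements
nonconvex regularization saves. A monotone SCA algorithm realizes the whole
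saving available to first-order methods. Both results concern Gaussian matrices,
signals chosen independently of the matrix, and large $p/k$. The constants have
not been optimized, and no simulations are reported. The converse needs no
complexity assumption, but it does require some noise. It does not cover
algorithms that inspect every entry of $A$, for instance to compute exact column
norms. Whether $n^\star$ is the threshold for all stable polynomial-time
algorithms is not decided here.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Set $\eta=\varepsilon/10$ and let $\beta\le1/4$. The letters $c,C$ denote
positive constants that depend only on $\varepsilon$ and may change from line to
line. The numbers $\beta,\vartheta$ and a small $\zeta>0$ are fixed at the end.
We take $L$, and hence $n$, large in terms of all of these. An event is
\emph{likely} if it fails with probability at most $e^{-c'n}$, where $c'>0$
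depends only on $\varepsilon,\beta,\zeta$.

We use Gaussian concentration and the inequalities of Gordon and Chevet
\cite{Gordon,Versh}, in the following form. Let $\mathsf G$ be a standard
Gaussian matrix with $m$ rows and $\mathsf g$ a standard Gaussian vector, and put
$\ell(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\mathsf g^Tv$. If $\mathcal V$
lies in the unit sphere, then
$\mathbb E\inf_{\mathcal V}\|\mathsf Gv\|\ge\sqrt m-1-\ell(\mathcal V)$. If
$\mathcal V$ lies in the unit ball, then
$\mathbb E\sup_{\mathcal V}\|\mathsf Gv\|\le\sqrt m+\ell(\mathcal V)$.

\subsection{The Measurement Matrix}

\begin{lem}\label{lem:matrix}
It is likely that, for all $v\in\R^p$,
\begin{align}
\|Av\|&\le4\|v\|+4\|v_{S^c}\|_1/\sqrt K,\label{eq:up}\\
\|Av\|&\ge\Bigl(\sqrt{1-|I|/n}-\sqrt{|U\setminus I|/n}-\zeta\Bigr)\|v_{I^c}\|
-2\|v_{U^c}\|_1/\sqrt K.\label{eq:low}
\end{align}
Here $U$ is any set of the form $\{j:|\xo_j|>u\}$ with $u>0$, and $I$ is any
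subset of $U$ such that $I=\emptyset$ or $|U\setminus I|\le n/\sqrt L$.
\end{lem}

\begin{IEEEproof}
The bound $\mathbb E(|\mathsf g_j|-t)_+^2\le4t^{-3}e^{-t^2/2}/\sqrt{2\pi}$ gives
\begin{equation}
p\,\mathbb E\bigl(|\mathsf g_j|-\sqrt{2L}\bigr)_+^2\le kL^{-3/2}.
\label{eq:excess}
\end{equation}
For $j\notin U$, split $\mathsf g_j$ into a part bounded by $\sqrt{2L}$ and its
excess. This shows that the set
$\mathcal V_a=\{v:v_I=0,\ \|v\|\le1,\ \|v_{U^c}\|_1\le a\sqrt K\}$ satisfies
\[
\ell(\mathcal V_a)\le\sqrt{|U\setminus I|}+(\sqrt2\,a+L^{-3/4})\sqrt n .
\]
For $U=S$, $I=\emptyset$ and $a=1$, the expected supremum of $\|Av\|$ over
$\mathcal V_1$ is below $3.5$. Concentration and homogeneity give \eqref{eq:up}.

For \eqref{eq:low}, project $Av$ onto the orthogonal complement of the columns of
$A_I$. The result is a Gaussian matrix with $n-|I|$ rows applied to $v_{I^c}$.
Normalize $\|v_{I^c}\|=1$. The claim is trivial if $\|v_{U^c}\|_1>\sqrt K$.
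Otherwise round $\|v_{U^c}\|_1/\sqrt K$ up to a multiple $a$ of $\zeta/4$, and
apply Gordon's inequality to the unit vectors of $\mathcal V_a$. A further
deviation of $\zeta/4$ has probability at most $e^{-\zeta^2n/32}$. The number of
triples $(U,I,a)$ is at most $C\zeta^{-1}n(e\sqrt L)^{n/\sqrt L}$, so a union
bound applies when $L$ is large.
\end{IEEEproof}

\subsection{A Reference Point at Each Level}

Call $\lambda\in\Lambda$ \emph{feasible} if \eqref{eq:feasible} holds. When we
work at one feasible level, we rescale $\xo$, $w$ and $x$ so that $\lambda=1$.
Define
\[
G=\{j:|\xo_j|>1\},\qquad W=\{j:\tfrac12<|\xo_j|\le2\},\qquad
Z=\{j:|\xo_j|\le\tfrac12\},\qquad \nu=1-|G|/n .
\]
Note that $S^c\subseteq Z$. Condition \eqref{eq:feasible} at $u=1$ and $u=2$
gives
\begin{equation}
\nu\ge\varepsilon/2,\qquad R(1)\le\frac{\nu K}{2(1+\varepsilon)},\qquad
|W|\le4R(2)\le8K.
\label{eq:counts}
\end{equation}
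Define the bias $b$ and the reference point $\xb$ by
\begin{gather*}
b_j=\operatorname{sign}(\xo_j)
\min\Bigl\{|\xo_j|,\ \tfrac{1-\eta}{\eta}(1-|\xo_j|)_+\Bigr\},\\
\xb_{G^c}=(\xo-b)_{G^c},\qquad \xb_G=\xo_G+A_G^\dagger Ab .
\end{gather*}
Then $b_G=0$, $\|b\|^2\le R(1)$ and $\xb_Z=0$. The residual is
$\bar r=A(\xo-\xb)=(I-P_G)Ab$, where $P_G$ projects onto the range of $A_G$. The
two cases $|\xo_j|\le1-\eta$ and $1-\eta<|\xo_j|\le1$ show that
\begin{equation}
|\xb_j|\le1\quad\text{and}\quad
\xb_j+\frac{b_j}{1-\eta}\in\partial|\cdot|(\xb_j)\qquad\text{for }j\notin G.
\label{eq:scalar}
\end{equation}

We next measure how far $\xb$ is from stationarity. Let $e_j=\xb_j-\xo_j$ for
$j\in G$, and $e_j=(A^T\bar r)_j-\nu b_j$ for $j\notin G$. Put
$\delta_j=(|e_j|-m_j)_+$, where the margin $m_j$ is $0$ on $W$, is $\nu/4$ on
$S\setminus W$, and is $(1-2\eta)\nu$ on $S^c$.

\begin{lem}\label{lem:ref}
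It is likely that, at every feasible level,
\[
\|\xb-\xo\|+\|\bar r\|\le C\sqrt K,\qquad\|\delta\|\le C\zeta\sqrt K .
\]
If the next level is also feasible, its residual $\bar r'$ satisfies
$\|\bar r'-\bar r\|\le C(\beta+\zeta)\sqrt K$, in the scaling of the current
level.
\end{lem}

\begin{IEEEproof}
By \eqref{eq:up}, $\|Ab\|\le C\sqrt K$. By \eqref{eq:low} with $U=G$ and
$I=\emptyset$, $\|A_G^\dagger\|\le C$. This proves the first bound.

For the second, fix a level. If $b=0$ then $e=0$, so assume $b\ne0$. The vector
$Ab\sim\mathcal N(0,\|b\|^2I/n)$ is independent of $A_G$. Given any $A_G$ with
$\|A_G^\dagger\|\le C$, the vector $e_G$ is therefore centered Gaussian with
covariance at most $(C/L)I$.

The variable $n\|\bar r\|^2/\|b\|^2$ is chi-squared with $\nu n$ degrees of
freedom, so it is likely to lie within $\zeta\nu n$ of $\nu n$. Given $A_G$ and
$Ab$,
\[
e_{G^c}=\bigl(\|\bar r\|^2/\|b\|^2-\nu\bigr)b_{G^c}+\tilde e,
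\]
where $\tilde e$ is centered Gaussian with covariance at most
$(\|\bar r\|^2/n)I$. The first term has norm at most $\zeta\sqrt K$. By
\eqref{eq:counts}, for small $\zeta$,
\[
\frac{\|\bar r\|^2}{n}\le\frac{(1+\zeta)\nu^2}{2(1+\varepsilon)L}
\le\frac{(1-2\eta)^2\nu^2}{2L}.
\]
Form $\delta$ from $e_G$ and $\tilde e$ alone, which changes its norm by at most
$\zeta\sqrt K$. The sets $W$, $S\setminus W$ and $S^c$ contribute at most $CK/L$,
$Cke^{-cL}$ and $KL^{-3/2}$ to the conditional expectations of $\|\delta_G\|^2$
and $\|\delta_{G^c}\|^2$. The last of these estimates is \eqref{eq:excess}. Since
$k\le KL$, the total is at most $\zeta^2K$. Each of the two norms is a
$1$-Lipschitz function of a Gaussian vector with covariance at most $(C/L)I$. A
deviation of $\zeta\sqrt K$ thus has probability at most $e^{-c\zeta^2n}$.

Only $O(k/\beta)$ levels have $W\ne\emptyset$. Among the levels with
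$W=\emptyset$ and a given $G$, the unscaled vectors $b$ and $e$ do not vary,
while the unscaled margins grow with $\lambda$. If $b\neq0$, there is a smallest
such feasible level, and the bound there implies the others. There are at most
$k+1$ sets $G$, so a union bound covers all levels.

Finally, let $G'$ and $b'$ belong to the level $1-\beta$. Then
\[
\bar r'-\bar r=(I-P_G)A(b'-b)-(P_{G'}-P_G)Ab' .
\]
The vector $b'-b$ is supported on $W$ and has entries of size at most
$\beta/\eta$. By \eqref{eq:up}, the first term has norm at most $C\beta\sqrt K$.
The second term vanishes unless $G'\ne G$, which happens at no more than $k$
levels. It is a projection of rank at most $8K$ applied to the independent
Gaussian vector $Ab'$. Its norm is therefore likely to be at most
$\|b'\|(\sqrt{8/L}+\zeta)\le C\zeta\sqrt K$.
\end{IEEEproof}

\subsection{The Objective Function Near the Reference Point}

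From now on the events of Lemmas \ref{lem:matrix} and \ref{lem:ref} hold, and the
argument is deterministic. For $x=\xb+v$, put
\[
\rho(x)\triangleq\|Av\|^2+\|v_Z\|_1 .
\]
Apply \eqref{eq:low} with $U=Z^c$ and $I=\emptyset$. Since
$|U|\le n/(1+\varepsilon)+8K$, we obtain
\begin{equation}
\rho(x)\le K\quad\Longrightarrow\quad
\|v\|^2\le C\rho(x)\ \text{ and }\ \|x-\xo\|\le C\sqrt K .
\label{eq:norm}
\end{equation}

\begin{lem}\label{lem:land}
There are $c_1,r_0\in(0,1)$, depending only on $\varepsilon$, such that the
following holds for small $\zeta$. If $\|w\|\le\zeta\sqrt K$,
$|\kappa-(1-\eta)\nu|\le\zeta$ and $\rho(x)\le r_0K$, then
\begin{gather}
c_1\rho(x)-C\zeta K\le h(x)-h(\xb)\le C\sqrt{K\rho(x)},\label{eq:gap}\\
c_1\rho(x)-C\zeta K\le E+C\sqrt{KE},\label{eq:stat}\\
\|A\Delta\|^2\le CK.\label{eq:step}
\end{gather}
\end{lem}

\begin{IEEEproof}
\emph{Curvature.} Let $J$ be the set of $j$ for which the segment from $\xb_j$ to
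$x_j$ meets $[-1,1]$. Outside $J$, both the penalty and $\xi_j$ are constant on
that segment. By \eqref{eq:scalar}, $J\supseteq G^c\supseteq Z$. If $j\in J$ and
$|\xo_j|>2$, then $\xb_j$ or $x_j$ differs from $\xo_j$ by more than $1$. Hence
$|J\setminus Z|\le CK$, by \eqref{eq:counts}, \eqref{eq:norm} and
Lemma~\ref{lem:ref}. Inequality \eqref{eq:low} with $U=Z^c$ and
$I=J^c\subseteq G$ gives
\[
(\sqrt\nu-2\zeta)\|v_J\|\le\|Av\|+2\|v_Z\|_1/\sqrt K .
\]
For small $\zeta$ we have $\kappa\le(1-3\eta/4)(\sqrt\nu-2\zeta)^2\le1$. Squaring
and using $\|v_Z\|_1\le r_0K$ yields
\begin{equation}
\kappa\|v_J\|^2\le(1-\eta/2)\|Av\|^2+Cr_0\|v_Z\|_1 .
\label{eq:curv}
\end{equation}

\emph{First-order term.} For any $z\in\R^p$, define
\[
D(z)\triangleq(\nabla f(\xb)-\xi(\xb))^Tz+\kappa(\|\xb+z\|_1-\|\xb\|_1).
\]
Here $\nabla f(\xb)-\xi(\xb)=-q-A^Tw$, where $q=A^T\bar r+\xi(\xb)$. There are
three kinds of coordinates.
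\begin{itemize}
\item For $j\in Z$, we have $\xb_j=0$ and
$|q_j|\le\nu|b_j|+m_j+\delta_j\le(1-2\eta)\nu+\delta_j
\le\kappa-\eta\nu/2+\delta_j$.
\item For $j\in W\setminus G$, \eqref{eq:scalar} shows that $q_j$ is within
$\delta_j+\zeta$ of $\kappa\,\partial|\cdot|(\xb_j)$.
\item For $j\in G$, we have $q_j=\xi_j(\xb)$. This is within
$(1-|\xb_j|)_+\le\delta_j$ of $\kappa\,\partial|\cdot|(\xb_j)$.
\end{itemize}
Summing over $j$ and using Lemma~\ref{lem:ref} gives, for all $z$,
\begin{equation}
D(z)\ge\tfrac{\eta\nu}{2}\|z_Z\|_1-C\zeta\sqrt K\,(\|z\|+\|Az\|).
\label{eq:first}
\end{equation}

\emph{Proof of \eqref{eq:gap}.} Put
$\Gamma=(\nabla f(x)-\xi(x))^Tv+\kappa(\|x\|_1-\|\xb\|_1)$. Along the segment
from $\xb$ to $x$, the function $g^-$ has curvature at most $\kappa$ on $J$ and
none elsewhere. Therefore
\[
h(x)-h(\xb)\ge D(v)+\tfrac12\bigl(\|Av\|^2-\kappa\|v_J\|^2\bigr),\qquad
\Gamma\ge D(v)+\|Av\|^2-\kappa\|v_J\|^2 .
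\]
By \eqref{eq:norm}, \eqref{eq:curv} and \eqref{eq:first}, both right-hand sides
are at least $c_1\rho(x)-C\zeta K$ when $r_0$ is small. In the other direction,
\[
h(x)-h(\xb)\le\|\bar r+w\|\,\|Av\|+\tfrac12\|Av\|^2+\|v_Z\|_1
+\sqrt{|J\setminus Z|}\,\|v\|\le C\sqrt{K\rho(x)} .
\]

\emph{Proof of \eqref{eq:stat}.} Optimality of $\B x$ means that, for all $z$,
\[
(\nabla f(x)-\xi(x)+d\circ\Delta)^T(z-\B x)+\kappa(\|z\|_1-\|\B x\|_1)\ge0 .
\]
The choice $z=x$ gives $E\ge\|\Delta\|^2/2$. The choice $z=\xb$ gives
$\Gamma\le E+2\|\Delta\|\|v\|\le E+C\sqrt{KE}$. Combine this with the lower bound
on $\Gamma$.

\emph{Proof of \eqref{eq:step}.} The definitions give
\[
D(v+\Delta)=D(v)-E-(Av)^TA\Delta+(\xi(x)-\xi(\xb))^T\Delta .
\]
Also $D(v)\le h(x)-h(\xb)+\|v\|^2/2\le CK$. Applying \eqref{eq:first} to
$v+\Delta$, we find
\[
\tfrac12\|\Delta\|^2+\tfrac{\eta\nu}{2}\|\Delta_Z\|_1
\le CK+C(\sqrt{r_0}+\zeta)\sqrt K\,(\|\Delta\|+\|A\Delta\|).
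\]
By \eqref{eq:up}, $\|A\Delta\|\le4\|\Delta\|+4\|\Delta_Z\|_1/\sqrt K$. For small
$r_0$ and $\zeta$, the resulting $\ell_1$ term is absorbed by the left-hand side.
Hence $\|\Delta\|^2+\|\Delta_Z\|_1\le CK$, and \eqref{eq:step} follows.
\end{IEEEproof}

\subsection{Induction Over the Levels}

Choose $r_1\le r_0/2$ so that the upper bound in \eqref{eq:gap} is at most
$c_1r_0K/2$ when $\rho(x)\le r_1K$. Consider the levels that are feasible and
satisfy $\|w\|\le\zeta\lambda\sqrt K$ before rescaling. Both conditions pass to
larger $\lambda$. We show that each such level starts with $\rho(x)\le r_1K$. At
$\lambda_0$ we have $\xb=0=x$, so this holds initially.

Suppose that it holds at the current level. By \eqref{eq:norm}, the count in
\textbf{S1} differs from $|G|$ by at most $|W|+4\|x-\xo\|^2\le CK$. Thus
$|\kappa-(1-\eta)\nu|\le C/L\le\zeta$, and Lemma~\ref{lem:land} applies.

By \eqref{eq:descent}, $h-h(\xb)\le c_1r_0K/2$ along the whole polygonal path of
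the iterates at this level. By \eqref{eq:gap}, every point with $\rho=r_0K$ has a
larger value of $h$ if $\zeta$ is small. Since $\rho$ is continuous, the path
stays in the set $\{\rho<r_0K\}$.

By \eqref{eq:descent} and \eqref{eq:step}, each update in \textbf{S3} lowers $h$
by at least $c\vartheta^2K$. By \eqref{eq:gap}, the total decrease is at most
$CK$. The level therefore ends within $C/\vartheta^2$ iterations. At its end
$E\le\vartheta K$, so \eqref{eq:stat} gives
$\rho(x)\le C(\sqrt\vartheta+\zeta)K$, and \eqref{eq:norm} gives the error bound
of the theorem.

At the next level we have $Z'\subseteq Z$ and
$A(x-\xb')=A(x-\xb)+\bar r'-\bar r$. By Lemma~\ref{lem:ref}, its starting value
of $\rho$, after rescaling, is at most
\[
C\bigl(\rho(x)+\|\bar r'-\bar r\|^2\bigr)\le C(\sqrt\vartheta+\zeta+\beta^2)K .
\]
Fix $\beta,\vartheta,\zeta$ so small that this is at most $r_1K$. This closes the
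induction.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first remove the large coefficients. We then show that the products reveal
little more about the others than one observation in Gaussian noise, and that
this observation is too weak to locate them. Constants again depend only on
$\varepsilon$, and $L$ is large. Symbols introduced in Appendix~\ref{app:upper}
are reused with new meanings.

\subsection{Removing the Large Coefficients}

Write $N=N(u)$, $M=R(u)/u^2$ and $m=\lfloor2(1-\varepsilon)LM\rfloor$. The
hypothesis and $N\le k\le n$ give
\begin{equation}
n\le N+m,\qquad m\ge\varepsilon n/2,\qquad k\le Cm\le CLM .
\label{eq:sizes}
\end{equation}
Rescale so that $A$ has $\mathcal N(0,1)$ entries, $R(u)=1$, and the noise
entries have variance $\sigma^2$. A method can ignore extra rows, so we may
assume that there are $N+m$ rows.

Reveal to the method the positions $G$ of the $N$ entries that come from
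coefficients of $\xo$ above level $u$, together with their labels. Put
$x=X_{G^c}$. Its nonzero entries occupy uniformly random positions, and
\begin{equation}
1\le\|x\|\le1+\varepsilon/20,\qquad
\|x\|_\infty\le(1+\varepsilon/20)/\sqrt M .
\label{eq:tail}
\end{equation}
Reveal also $A_G$ and $A_G^\dagger A_{G^c}$. Let the columns of $O$ be an
orthonormal basis of the orthogonal complement of the range of $A_G$. Then
$A'=O^TA_{G^c}$ is a standard Gaussian matrix with $m$ rows, independent of the
revealed matrices. A product with $A$ can be simulated by one product with $A'$.
The vector $y$ is equivalent to the pair
\[
O^Ty=A'x+O^Tw,\qquad A_G^\dagger y=X_G+e,
\quad\text{where }e=A_G^\dagger(A_{G^c}x+w).
\]
Since $N\le Cm$, we have $\|A_G^\dagger\|\le C/\sqrt m$ and $\|e\|\le C$, except
with probability $e^{-cm}$.

The entries of $X_G$ are independent and uniform on known intervals $I_i$ of
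length at least $c/\sqrt M$. Given all other variables, and for any $s>0$, the
density of $X_G+e$ at $z$ is at most
\[
e^{s\|e\|_1}\prod_i\frac{e^{-s\operatorname{dist}(z_i,I_i)}}{|I_i|}
\le\exp\Bigl(s\|e\|_1+\frac{CN\sqrt M}{s}\Bigr)
\prod_i\frac{e^{-s\operatorname{dist}(z_i,I_i)}}{|I_i|+2/s}.
\]
The last product is a probability density that does not involve $x$, $A$ or $w$.
If $N\ge1$, take $s=(NM)^{1/4}$. When $\|e\|\le C$, the exponent is then at most
$CN^{3/4}M^{1/4}\le CmL^{-1/4}$. So we may replace $A_G^\dagger y$ by an
independent vector, at the cost of a factor $\exp(CmL^{-1/4})$ in the success
probability.

For large $L$, it now suffices to prove the following. \emph{Let $A$ be standard
Gaussian with $m$ rows, and let $y=Ax+w$ with $w\sim\mathcal N(0,\sigma^2I)$.
Then a method with $T\le cm/\log(2/\sigma)$ products achieves
$\|\hat x-x\|^2\le1-\varepsilon$ with probability at most $e^{-cm}$.}

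\subsection{One Observation in Gaussian Noise}

Put $\alpha=\varepsilon/10$.

\begin{lem}\label{lem:denoise}
Let $z=\mu x+\mathsf g$, where $\mathsf g$ is standard Gaussian and
$0\le\mu\le(1+\varepsilon/20)\sqrt{m/(1-\alpha)}$. Let the unit vector $v$ be any
randomized function of $z$. Then
$\mathbb P(v^Tx\ge\sqrt\alpha/2)\le e^{-c_2m}$, where $c_2>0$ depends only on
$\varepsilon$.
\end{lem}

\begin{IEEEproof}
By \eqref{eq:tail} and the definition of $m$,
$\mu^2\|x\|_\infty^2\le2(1-\varepsilon/2)L$. The set
$F=\{j:|v_j|\ge\sqrt{\alpha/(64k)}\}$ has at most $Ck$ elements. The coordinates
outside $F$ contribute at most $\sqrt\alpha/4$ to $v^Tx$. On the event in
question we thus have $\|x_F\|\ge\sqrt\alpha/4$. So $F$ contains at least
$s=\lceil\alpha M/64\rceil$ of the nonzero entries.

Fix the labels of $s$ nonzero entries. Condition on all amplitudes and on the
positions of the other entries. Let $\mathbb P_0$ be the law under which the
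chosen entries keep their random positions but are omitted from $z$. Under
$\mathbb P_0$ these positions are independent of $F$. They all lie in $F$ with
probability at most $(Ck/(p-k))^s\le(Ce^{-L})^s$.

Given the positions, $\mathbb P$ differs from $\mathbb P_0$ by a Gaussian shift
of squared length at most $2s(1-\varepsilon/2)L$. For $r>1$, the $r$-th moment of
$d\mathbb P/d\mathbb P_0$ under $\mathbb P_0$ is therefore at most
$\exp(r(r-1)s(1-\varepsilon/2)L)$. H\"older's inequality with $r=1+\varepsilon/4$
bounds the probability under $\mathbb P$ by
\[
(Ce^{-L})^{s(r-1)/r}\,e^{(r-1)s(1-\varepsilon/2)L}
\le C^se^{-\varepsilon^2sL/16}.
\]
By \eqref{eq:sizes}, there are at most $(ek/s)^s\le(CL)^s$ choices of labels.
Since $sL\ge cm$, the claim follows for large $L$.
\end{IEEEproof}

\subsection{The Law of the Answers}

Fix the randomness of the method. By adding dummy requests and orthogonalizing,
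we may assume that it works in rounds $s=1,\dots,T$. In round $s$ it obtains
$Av_s$ and then $A^Tu_s$, where $V_s=[v_1,\dots,v_s]$ and $U_s=[u_1,\dots,u_s]$
have orthonormal columns. It finally chooses a unit vector $v_{T+1}$, orthogonal
to $V_T$, such that $\hat x$ lies in the range of $V_{T+1}$. Put
\[
a_s=v_s^Tx,\qquad x^{(s)}=x-V_sV_s^Tx,\qquad
\tau_s^2=\sigma^2+\|x^{(s)}\|^2 ,
\]
with $x^{(0)}=x$. Note that $\tau_s^2=\tau_{s-1}^2-a_s^2$.

We use Gaussian conditioning, as in \cite{BM}. Suppose that $AV_i$ and $A^TU_j$
are known. Write the unexplored block $(I-U_jU_j^T)A(I-V_iV_i^T)$ in orthonormal
bases, and append to each row the corresponding entry of $w/\sigma$. Given $x$,
$y$ and the answers, these rows are independent standard Gaussian vectors, each
conditioned on one linear equation. The equation says that the inner product of
the row with $(x^{(i)},\sigma)$ is the corresponding coordinate of
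$y-\sum_{s\le i}a_sAv_s$. This description is true for $i=j=0$. It persists,
because each request is determined by the past and reveals, after a rotation, one
column or one row of the block.

The new part of $Av_s$ is its component orthogonal to $U_{s-1}$. The new part of
$A^Tu_s$ is its component orthogonal to $V_s$. Complete these parts, by auxiliary
Gaussian variables in the explored directions, to vectors $q_s$ and $z_s$. By the
preceding description, this can be done so that, given $x$ and the past,
\begin{equation}
q_s=\frac{a_s}{\tau_{s-1}^2}\,r_{s-1}+\frac{\tau_s}{\tau_{s-1}}\,\omega_s,\qquad
z_s\sim\mathcal N\Bigl(b_sx,\ I-\frac{x^{(s)}(x^{(s)})^T}{\tau_s^2}\Bigr).
\label{eq:law}
\end{equation}
Here each $\omega_s$ is a fresh standard Gaussian vector in $\R^m$, and
\[
r_s=y-\sum_{i\le s}a_iq_i,\qquad b_s=u_s^Tr_s/\tau_s^2 .
\]
The old part of each answer is determined by earlier answers. Hence $V_{t+1}$ is
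a function of $(y,q_1,z_1,\dots,q_t,z_t)$ alone.

Let $\varphi_\tau$ denote the density of $\mathcal N(0,\tau^2I)$. By Bayes' rule,
$\varphi_{\tau_{s-1}}(r_{s-1})$ times the conditional density of $q_s$ equals
$\varphi_1(q_s)\varphi_{\tau_s}(r_s)$. The covariance of $z_s$ is at most $I$ and
has determinant $\sigma^2/\tau_s^2\ge\sigma^2/4$. Given $x$, the density of
$(y,q_1,z_1,\dots,q_t,z_t)$ is therefore at most
\begin{equation}
(2/\sigma)^t\,\varphi_{\tau_t}(y-Qa)\prod_{s\le t}\varphi_1(q_s)\,
\varphi_1(z_s-b_sx),
\label{eq:density}
\end{equation}
where $Q=[q_1,\dots,q_t]$, $a=(a_s)_{s\le t}$ and $b=(b_s)_{s\le t}$.

\subsection{Completion of the Proof}

If $\|\hat x-x\|^2\le1-\varepsilon$, then
$\|V_{T+1}^Tx\|^2\ge\varepsilon\ge\alpha$. So one of the events
\[
\mathcal E_t=\{\|V_t^Tx\|^2<\alpha\le\|V_{t+1}^Tx\|^2\},\qquad 0\le t\le T,
\]
occurs. On $\mathcal E_t$ we have $\|a\|\le1$ and $1-\alpha\le\tau_t^2\le4$.

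Let $\zeta\le\varepsilon/40$ and $T+1\le\zeta^2m/16$. The vectors
$y/\tau_0,\omega_1,\dots,\omega_T$ are independent and standard Gaussian. The
numbers $\Omega_{si}=u_s^T\omega_i$ with $s<i\le T$ are also independent and
standard Gaussian. Set $\Omega_{si}=0$ for $s\ge i$. Given the past,
$x^T(z_s-b_sx)$ is centered Gaussian with variance at most $2$. Except with
probability $3e^{-c\zeta^2m}$, it follows that
\begin{equation}
\bigl\|[y/\tau_0,\omega_1,\dots,\omega_T]\bigr\|\le(1+\zeta)\sqrt m,\qquad
\|\Omega\|\le\zeta\sqrt m,\qquad
\sum_{s\le T}\bigl(x^T(z_s-b_sx)\bigr)^2\le m .
\label{eq:good}
\end{equation}

Put $\theta_s=a_s/(\tau_s\tau_{s-1})$, so that
$\theta_s^2=\tau_s^{-2}-\tau_{s-1}^{-2}$. From \eqref{eq:law},
\[
\frac{r_s}{\tau_s^2}=\frac{y}{\tau_0^2}-\sum_{i\le s}\theta_i\omega_i,
\qquad\text{and hence}\qquad
b_s=\frac{u_s^Tr_t}{\tau_t^2}+\sum_{s<i\le t}\Omega_{si}\theta_i .
\]
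Under \eqref{eq:good}, the first identity gives
$\|r_s\|/\tau_s^2\le(1+\zeta)\sqrt m/\tau_s$. Since the $u_s$ are orthonormal,
the second identity then gives, on $\mathcal E_t$,
\begin{equation}
\|b\|\le(1+2\zeta)\sqrt{m/(1-\alpha)} .
\label{eq:snr}
\end{equation}
This is the key estimate: the total signal strength in the answers does not grow
with their number. By \eqref{eq:law}, we also have $\|y\|+\|Q\|\le C\sqrt m$
there.

Round $a$ to a $\zeta$-net of the unit ball, $\tau_t$ to a $\zeta$-net of
$[1/2,2]$, and $b$ to a $\zeta\sqrt m$-net of the ball \eqref{eq:snr}. Call the
results $a'$, $\tau'$ and $b'$. The bounds on $y$ and $Q$ and the last bound in
\eqref{eq:good} show that rounding changes the logarithm of \eqref{eq:density} by
at most $C\zeta m$. On $\mathcal E_t$, some $\psi$ in a fixed $1/2$-net of the
unit sphere of $\R^{t+1}$ satisfies $(V_{t+1}\psi)^Tx\ge\sqrt\alpha/2$. There are
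at most $(C/\zeta)^{3T+2}$ choices of $(a',\tau',b',\psi)$.

For a fixed choice, \eqref{eq:density} without its first factor is a probability
density. Under it, $(y,Q)$ is independent of $x$, and the $z_s-b_s'x$ are
independent standard Gaussian vectors. These observations are equivalent to
$\|b'\|x+\mathsf g$ together with independent randomness. By \eqref{eq:snr},
Lemma~\ref{lem:denoise} applies to the unit vector $V_{t+1}\psi$. Summing over
$t$ and over the nets, we obtain
\[
\mathbb P\bigl(\|\hat x-x\|^2\le1-\varepsilon\bigr)
\le3e^{-c\zeta^2m}+(T+1)(2/\sigma)^T(C/\zeta)^{3T+2}e^{C\zeta m-c_2m}.
\]
Fix $\zeta$ with $C\zeta\le c_2/2$. If $T\log(2/\sigma)$ is at most a
sufficiently small multiple of $m$, the right-hand side is at most $e^{-cm}$.
Together with the reduction above and $m\ge\varepsilon n/2$, this proves the
theorem.\hfill$\blacksquare$

\end{document}
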